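# A polynomial gap for branch and cut on the maximum edge subgraph problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum edge subgraph problem asks for $k$ vertices of a graph that span as many edges as possible. We study the upper bounds that branch and cut can prove from the standard integer programming formulation, allowing arbitrary integer disjunctions and arbitrary split cuts. For the random graph $G(n,d/n)$ with $d\ge\log^2 n$ and $2\le k\le n/d$, the optimum is $O(k\log n)$ with high probability. We show that, with high probability, every bound proved with $S$ nodes and cuts is $\Omega(k\min\{d,\sqrt k\}/\log^{31}(nS))$. When $k\ge d^2$, this is the value of the initial linear relaxation, up to the logarithmic factor. For $d=n^{1/3}$ and $k=\lfloor n^{2/3}\rfloor$, coming within a factor $n^{1/3-\varepsilon}$ of the optimum takes $2^{\Omega(n^{\varepsilon/32})}$ nodes and cuts. These results follow from a deterministic theorem on graphs of maximum degree $\Delta$ with $\Delta<k\le n/\Delta$.

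*Keywords:* Branch and cut, split cuts, maximum edge subgraph problem, random graphs, proof complexity

## 1. Introduction

A closely knit group in a network is commonly modeled as a small set of vertices that spans many edges. Given a graph $G=(V,E)$ and an integer $k$, the *maximum edge subgraph problem* (MESP), or *densest $k$-subgraph problem*, asks for the largest number $\mathrm{opt}(G,k)$ of edges spanned by $k$ vertices. An exact method must find a good group, and it must also prove that no better one exists.

Bonomo, Marenco, Saban and Stier-Moses [7] approached the second task through the formulation *MIP1* of Billionnet [6]. They gave five families of facet-inducing inequalities, some of which extend those of Mehrotra [25], and used them in a branch and cut algorithm. The cuts helped considerably on graphs with up to 200 vertices, although Erdős–Rényi graphs were much harder than scale-free ones. This raises the question of how far better cuts, separation routines and branching rules could take the approach.

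We answer this question for sparse random graphs. We allow branching on any integer disjunction, with coefficients of any size, and split cuts of any rank at any node. Cuts may use the objective cutoff, and only nodes and cuts are counted. The model contains the algorithm of [7], even with exact separation of all five families. Let $d\ge\log^2 n$ and $2\le k\le n/d$. With high probability $G(n,d/n)$ has optimum $O(k\log n)$, and yet every upper bound $U$ proved with $S$ nodes and cuts satisfies
$$U=\Omega\!\left(\frac{k\min\{d,\sqrt k\}}{\log^{31}(nS)}\right).$$
The initial relaxation has value about $kd/2$. Hence, for $k\ge d^2$, a run of size $2^{n^{o(1)}}$ improves on it by a factor of only $n^{o(1)}$. For $d=n^{1/3}$ and $k=\lfloor n^{2/3}\rfloor$, such a run leaves a ratio of $n^{1/3-o(1)}$ between its bound and the optimum. This is worse than the ratio $O(n^{1/4+\varepsilon})$ that Bhaskara et al. [4] achieve in polynomial time on every graph.

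Polynomial gaps for the MESP, with exponents up to $1/4$, are known for the Sherali–Adams and sum-of-squares hierarchies [5, 9, 21]. They do not bound the size of branch and cut trees. Our model is the Stabbing Planes proof system of Beame et al. [3]. Earlier size bounds concern cutting plane proofs [26, 11], programs with exponentially many constraints or with continuous variables [10, 14], and bounded coefficients [15].

The closest result is that of Gläser and Pfetsch [18]. They obtained bounds of the form $2^{n^{\Omega(1)}}$, with unrestricted coefficients, for the clique-coloring program and, building on [16, 20], for random formulas of logarithmic width. The clique-coloring program, in which the graph is itself a variable, also yields multiplicative gaps for cutting planes [22, Chapter 19]. For cliques in random graphs there are recent bounds for tree-like cutting planes [13], and for cutting planes under a binary encoding [12]. We know of no earlier size bound for branch and cut that gives a polynomial gap on the MESP.

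The method of [26, 11, 18] is interpolation, which reduces a proof to a communication problem between two parties. For *MIP1* that problem is easy as soon as $U\ge 2\,\mathrm{opt}(G,k)$ (see Appendix A). We instead write a candidate solution as a sum of many independent parts, and coordinate them through a random labeling of the vertices that is drawn after the tree is fixed.

Several ingredients are borrowed. Lemmas 2 and 3 follow Razborov's approximation method [27], in the ordered form of [17] and its multiparty version [19]. They use spread families as in [1, 24]. Random matchings play a similar role in [8]. Charging only for steps into the smaller subtree is an idea from [15, 18].

Section 2 defines the formulation and the model. Section 3 proves the lower bound for general graphs. Section 4 applies it to the algorithm of [7] and to random graphs, and Section 5 lists what remains open.

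## 2. Integer Programming Formulation

Let $G$ have $n$ vertices, $m$ edges and maximum degree $\Delta$. For an edge set $F$, let $V(F)$ be its set of endpoints. We write $x(A)=\sum_{v\in A}x_v$ and $z(F)=\sum_{e\in F}z_e$. Logarithms are to base 2.

The formulation *MIP1* maximizes $z(E)$ over the integer points $y=(x,z)$ that satisfy
$$x(V)=k, \tag{1a}$$
$$z_e\le x_v\qquad \forall e\in E,\ v\in e, \tag{1b}$$
$$z_e\le 1\qquad \forall e\in E, \tag{1c}$$
$$z\ge 0,\qquad 0\le x\le 1. \tag{1d}$$
We denote the set of real solutions by $P_{LP}(G,k)$ and the convex hull of the integer solutions by $P(G,k)$. The maximum of $z(E)$ over $P_{LP}(G,k)$ lies between $km/n$ and $k\Delta/2$. For the first bound, set every variable to $k/n$. For the second, sum the inequalities $z_{uv}\le(x_u+x_v)/2$.

**Definition 1.** *Let $U$ be an integer. A certificate for the bound $U$ is a rooted binary tree with the following properties. Each internal node has an integer vector $\alpha$, possibly zero, and an integer $\alpha_0$. Its two children add the inequalities $\alpha^Ty\le\alpha_0$ and $\alpha^Ty\ge\alpha_0+1$, respectively. At each leaf, the system formed by (1), the cutoff*
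$$z(E)\ge U+1, \tag{2}$$
*and the inequalities added on the path from the root has no real solution. The size of the certificate is its number of nodes.*

A certificate proves that $\mathrm{opt}(G,k)\le U$. A branch and bound run that stops with global upper bound $U'$, whether or not it has reached optimality, gives a certificate for $\lfloor U'\rfloor$.

Cuts are covered as well [3, 2]. A *split cut* for a polyhedron is an inequality that is valid for its intersection with each side of some integer disjunction. Chvátal–Gomory, Gomory mixed-integer and lift-and-project cuts are examples. To simulate a rational split cut, scale it to have integer coefficients and branch on it. Then close the violating child by branching on the disjunction that justifies the cut. This costs four nodes. Cuts derived from the root relaxation are inserted at the root. Thus a run with $S$ nodes and cuts in total gives a certificate of size at most $4S$.

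Setting $z_e=0$ on deleted edges turns a certificate for $G$ into one for any spanning subgraph, with the same bound and size. We also need a normal form for the leaves.

**Lemma 1.** *A certificate of size $S$ can be extended to one of size at most $(2n+2m+3)S$ in which, at every leaf, some set of at most three inequalities is already infeasible.*

*Proof.* Regard (1a) as two inequalities. By Farkas' lemma, each leaf has inequalities $I_1,\dots,I_r$, with $r\le n+m+1$, whose sum with suitable positive integer multipliers reads $0\le b$ for some $b<0$. Let $J_j$ be the sum of the first $j$ terms, and branch on $J_1,\dots,J_r$ in turn. In the child that violates $J_j$, the new inequality contradicts $J_{j-1}$ and $I_j$, or $I_1$ alone when $j=1$. In the last remaining child, $J_r$ is infeasible. $\square$

## 3. The Lower Bound

Our main result compares the bound proved by a certificate with the value $km/n$ of the uniform fractional point.

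**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that $1\le\Delta<k\le n/\Delta$. Let $a\ge1$ be such that every set of at most $n\Delta/k$ vertices spans at most $an\Delta/k$ edges. If the bound $U$ has a certificate of size $S$, then*
$$U\ \ge\ \frac{c}{a\log^{30}(nS)}\cdot\frac{km}{n}.$$

The proof considers integer points in which $z$ is a sum of many matchings. These points satisfy (1a), (1d) and (2), but most of their edges violate (1b). We associate with each inequality of the certificate a few edges of each matching, and arrange for those edges to satisfy (1b) and (1c). This lets us walk down to a leaf and satisfy its three contradictory inequalities.

### 3.1. Parameters

Let $K=n/k$ and $t=\max\{2^{14},\lceil\log(3n^2S)\rceil\}$. Note that $K\ge\Delta$. We replace the certificate by the one from Lemma 1, which has at most $2^t$ nodes. It suffices to prove that
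$$U\ge \frac{m}{aKt^{30}}. \tag{3}$$

We have $U\ge\min\{\lfloor k/2\rfloor,m\}$, which gives (3) if $\Delta<t^{19}$, because $m/K\le k\Delta/2$. We also have $U\ge\Delta$, since $k>\Delta$, and this gives (3) if $m<at^{10}K\Delta$. In the remaining case the integers
$$p=\left\lfloor\frac{\Delta}{t^{19}}\right\rfloor,\qquad \tau=\left\lfloor\frac{m}{at^{10}K\Delta}\right\rfloor$$
are positive, and $p\tau\ge m/(4aKt^{29})$. We therefore assume that $p\tau\ge U+1$ and seek a contradiction. Set
$$w=2t^2,\quad L=6t^2,\quad R=3t^4,\quad \lambda=1+\frac1t,\quad \rho=\frac1{4K},\quad \eta=\frac{\rho}{t^7},\quad \beta=\frac1{pt^9},$$
and
$$q=\frac{6\tau}{m}\le\frac{6}{at^{10}K\Delta}. \tag{4}$$

At each internal node, call a child with the smaller subtree *light* and the other child *heavy*. The inequalities that they add receive the same names. After a change of sign, the light inequality is $\alpha^Ty\le\alpha_0$. A path from the root has at most $t$ light steps and at most $2^t$ heavy steps.

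We use the following standard form of Chernoff's bound. If $\xi$ is a sum of independent random variables with values in $[0,b]$, then
$$\Pr[\xi\ge s]\le 2^{-s/b}\qquad\text{whenever } s\ge 6\,\mathbb E\xi. \tag{5}$$

### 3.2. Families of Matchings

Choose $\tau$ edges one at a time, each uniformly among the edges disjoint from the earlier ones. Since $2\tau\Delta\le m/2$, every step has at least $m/2$ choices. Let $\mu$ be the distribution of the resulting matching $F$. Every matching of size $\tau$ has positive measure, and
$$\mu(A\subseteq F)\le(2\tau/m)^{|A|}=(q/3)^{|A|}\qquad\forall A\subseteq E. \tag{6}$$
For a family $X$ of such matchings, write $X[A]=\{F\in X:A\subseteq F\}$.

**Definition 2.** *A nonempty family $X$ is $\theta$-spread outside $C\subseteq E$ if all its members contain $C$ and $\mu(X[A])\le\theta^{|A|}\mu(X)$ for every $A\subseteq E\setminus C$.*

The next lemma shows that almost every matching can be exchanged for a whole spread family, after fixing a few of its edges, without increasing a given function.

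**Lemma 2.** *Let $X$ be $\theta$-spread outside $C$, and let $f:X\to\mathbb R$. There exist a subfamily $X^\circ\subseteq X$, a collection $\Sigma$ of subsets of $E\setminus C$ of size at most $w$, and subfamilies $X_\sigma\subseteq X$ for $\sigma\in\Sigma$, such that:*

1. *$\mu(X^\circ)\ge(1-4^{-t})\mu(X)$;*
2. *each $X_\sigma$ is $\lambda\theta$-spread outside $C\cup\sigma$;*
3. *each $F\in X^\circ$ contains a set $\sigma(F)\in\Sigma$ such that $f(F')\le f(F)$ for all $F'\in X_{\sigma(F)}$.*

*Proof.* Let $\Sigma$ consist of the sets $\sigma\subseteq E\setminus C$ with $|\sigma|\le w$ for which some subfamily of $X$ is $\lambda\theta$-spread outside $C\cup\sigma$. Among these subfamilies, let $X_\sigma$ minimize the largest value of $f$. Let $X^\circ$ consist of all $F\in X$ for which a set as in part 3 exists. Only part 1 needs proof.

Put $X'=X\setminus X^\circ$ and suppose that $\mu(X')>4^{-t}\mu(X)$. Choose $\sigma\subseteq E\setminus C$ to maximize $\mu(X'[\sigma])/(\lambda\theta)^{|\sigma|}$. By maximality, $X'[\sigma]$ is nonempty and $\lambda\theta$-spread outside $C\cup\sigma$. Comparison with the empty set gives
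$$(\lambda\theta)^{|\sigma|}4^{-t}\mu(X)<\mu(X'[\sigma])\le\theta^{|\sigma|}\mu(X).$$
Hence $\lambda^{|\sigma|}<4^t\le\lambda^w$, and so $\sigma\in\Sigma$. Let $F$ maximize $f$ on $X'[\sigma]$. By the choice of $X_\sigma$, we have $f\le f(F)$ on $X_\sigma$. Thus $F\in X^\circ$, a contradiction. $\square$

### 3.3. Families of Vertex Sets

For $V'\subseteq V$, let $\mu_{V'}$ be the distribution of a subset that contains each vertex of $V'$ independently with probability $\rho$. Unlike the fixed edges of Lemma 2, the vertices to be fixed in the next lemma may be prescribed.

**Lemma 3.** *Let $Y$ be a nonempty family of subsets of $V'$, and let $g:Y\to\mathbb R$. There is a subfamily $Y^\circ$ with $\mu_{V'}(Y^\circ)\ge(1-4^{-t})\mu_{V'}(Y)$ such that the following holds. For every set $B$ of at most $w$ vertices that lies in some member of $Y^\circ$, there is a family $Y_B\subseteq Y$ such that:*

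1. *all members of $Y_B$ contain $B$, and $\mu_{V'}(Y_B)\ge2^{-t(w+2)}\mu_{V'}(Y)$;*
2. *$g(T')\le g(T)$ whenever $T'\in Y_B$ and $B\subseteq T\in Y^\circ$.*

*Proof.* Let $\delta=2^{-t(w+2)}\mu_{V'}(Y)$. For each $B\subseteq V'$ with $|B|\le w$, list the members of $Y$ that contain $B$ in nondecreasing order of $g$. Let $Y_B$ be the shortest initial segment of measure at least $\delta$, and mark all its members except the last. If there is no such segment, mark the whole list.

Each $B$ marks measure less than $\delta$, and there are at most $(n+1)^w\le2^{tw}$ choices of $B$. The unmarked members form the required family $Y^\circ$. $\square$

### 3.4. Hubs and Pools

We give each vertex at most one label, independently of the other vertices:

- each *hub label* $r\in[R]$ has probability $\eta$;
- each *pool label* $b=(i,r,j)\in[p]\times[R]\times[L]$ has probability $\beta$.

The probability of receiving a label is $R\eta+pRL\beta\le19/t^3$. Vertices with a hub label are *hubs*, and they form the set $H$. The vertices with label $b$ form the *pool* $V_b$. The pools with first coordinate $i$ belong to *team* $i$.

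A *history* at a node of the certificate is a list of edge sets of size at most $w$, one for each light step on the path to that node. Given a team, a node and a history, we define an edge set $C$, a family $X$ of matchings, and a family $Y_b$ for each pool of the team.

At the root, $C=\emptyset$ and $X$ consists of all matchings of size $\tau$. By (6), $X$ is $\theta$-spread with $\theta=q/3$. The family $Y_b$ consists of all subsets of $V_b$ of size $\kappa_b=\lfloor\rho(|V_b|+1)\rfloor$. This is a most likely size under $\mu_{V_b}$, so $\mu_{V_b}(Y_b)\ge1/(n+1)\ge2^{-t}$.

At an internal node with vector $\alpha$, apply Lemma 2 to $X$ with $f(F)=\sum_{e\in F}\alpha_e$. Apply Lemma 3 to each $Y_b$ with $g(T)=\sum_{v\in T}\alpha_v$. All choices in these lemmas are made by fixed rules that depend only on their inputs.

- A heavy step replaces $X$, $Y_b$, $\theta$ by $X^\circ$, $Y_b^\circ$, $\theta/(1-4^{-t})$.
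- A light step with history entry $\sigma$ replaces $C$, $X$, $Y_b$, $\theta$ by $C\cup\sigma$, $X_\sigma$, $(Y_b)_{V(\sigma)\cap V_b}$, $\lambda\theta$.

We disregard histories for which some $X_\sigma$ is undefined. If $(Y_b)_{V(\sigma)\cap V_b}$ is undefined, we leave $Y_b$ unchanged. Neither case will arise in Section 3.5.

A vertex of $V_b$ is *blocked* if it lies in no member of $Y_b$. Let $Z_b$ be the set of blocked vertices.

**Lemma 4.** *Fix a team, a node and a history. Then $C$ and $X$ do not depend on the labels, and $X$ is $q$-spread outside $C$. The set $Z_b$ depends on the labels only through $V_b$, and $|Z_b|\le4KR$.*

*Proof.* The statements about dependence follow from the construction. Since $(1-4^{-t})^{2^t}\ge1-2^{-t}$, we always have $\theta\le(q/3)\lambda^t/(1-2^{-t})\le q$. Similarly,
$$(1-\rho)^{|Z_b|}\ \ge\ \mu_{V_b}(Y_b)\ \ge\ 2^{-t}\,2^{-t^2(w+2)}(1-2^{-t})\ \ge\ 2^{-R}.$$
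Hence $|Z_b|\le R/\rho=4KR$. $\square$

**Definition 3.** *A state of a team is a choice of $F\in X$ and of $T_b\in Y_b$ for each of its pools. The state backs an edge if one endpoint is a hub and the other lies in one of the sets $T_b$. It backs a set of edges if it backs each of them.*

Each inequality available at a node assigns to every $F\in X$ a *pattern*, which is a subset of $F$ of size at most $w$:

- for a heavy inequality, the pattern is the set $\sigma(F)$ from the application of Lemma 2 at the branching that introduced it;
- for an inequality (1b) or (1c) on the edge $e$, the pattern is $F\cap\{e\}$;
- for every other inequality, the pattern is empty.

The first case is well defined because the families only shrink along a path. At a leaf, fix an infeasible set of at most three inequalities. Let $\pi(F)$ be the union of their patterns, with the edges of $C$ removed. Then $\pi(F)$ is a matching with at most $L$ edges. For a fixed leaf and history, the map $\pi$ does not depend on the labels.

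The next lemma is the main step of the proof.

**Lemma 5.** *Fix a team $i$, a leaf and a history. With probability at least $1-2^{1-R}$ over the labels, the team has a state $(F,(T_b))$ that backs $\pi(F)$.*

*Proof.* Let $\nu$ be $\mu$ conditioned on $X$, and let $\omega(v)=\nu(v\in V(\pi(F)))$. Then $\omega(V)\le2L$, and $\omega(v)\le q\Delta$ by Lemma 4. Let $W$ consist of the $\lfloor K\Delta\rfloor$ vertices with the largest values of $\omega$. We have
$$\omega(v)\le\frac{2L}{K\Delta}\qquad\forall v\notin W. \tag{7}$$
The set $W$ spans at most $aK\Delta$ edges. By (4), the $\nu$-probability that $\pi(F)$ contains one of them is at most $qaK\Delta\le1/4$.

We reveal labels in $R$ rounds. Round $r$ reveals the set of vertices with hub label $r$ and the pools $V_{(i,r,1)},\dots,V_{(i,r,L)}$. Let $D_r$ be the union of the sets revealed in the first $r$ rounds.

Round $r$ *succeeds* if, for some $F\in X$, we can write $\pi(F)=\{h_1v_1,\dots,h_\ell v_\ell\}$ so that every $h_j$ has hub label $r$ and $v_j\in V_{(i,r,j)}\setminus Z_{(i,r,j)}$. By Lemma 4, success is determined by what the round reveals. One successful round gives the required state. Indeed, the vertices $v_j$ are unblocked and lie in different pools, so we can choose $T_{(i,r,j)}\ni v_j$ for each $j\le\ell$ and choose the other sets arbitrarily.

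**Claim 1: $\Pr[\omega(D_R)>1/4]\le2^{-R}$.** The variable $\omega(D_R)$ is a sum of independent terms, each at most $q\Delta\le6/t^{10}$. Its mean is at most $2LR(\eta+L\beta)\le225/t\le1/24$. By (5), the probability is at most $2^{-t^{10}/24}\le2^{-R}$.

Now condition on an outcome of the first $r-1$ rounds with $\omega(D_{r-1})\le1/4$. The labels outside $D_{r-1}$ remain independent. The hub label $r$ now has a probability $\eta'\in[\eta,2\eta]$, and each label $(i,r,j)$ has a probability $\beta'\in[\beta,2\beta]$.

Let $\nu^*$ be $\nu$ conditioned on the event that $\pi(F)$ has no edge inside $W$ and no endpoint in $D_{r-1}$. This event has probability at least $1/2$, so $\nu^*\le2\nu$. For each $F$ in the support of $\nu^*$, fix a listing $\pi(F)=\{h_1v_1,\dots,h_\ell v_\ell\}$ with every $v_j\notin W$.

Let $\mathcal E_F$ be the event that every $h_j$ has hub label $r$ and every $v_j$ has label $(i,r,j)$. Let $\mathcal E'_F$ be the event that $\mathcal E_F$ holds and some $v_j$ is blocked. Define
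$$N=\sum_F\nu^*(F)\frac{\mathbf 1[\mathcal E_F]}{\Pr[\mathcal E_F]},\qquad N'=\sum_F\nu^*(F)\frac{\mathbf 1[\mathcal E'_F]}{\Pr[\mathcal E_F]}.$$
The round succeeds whenever $N>N'$.

**Claim 2: $\Pr[N\le1/2]\le1/8$.** Clearly $\mathbb EN=1$. Fix $F$, and put $A=\{h_1,\dots,h_\ell\}$ and $B=\{v_1,\dots,v_\ell\}$. Define $\gamma(e)\ge0$ for $e\in E$ by
$$1+\gamma(e)=\eta^{-\mathbf 1[e\cap A\ne\emptyset]}\,\beta^{-\mathbf 1[e\cap B\ne\emptyset]}.$$
At most $L\Delta$ edges meet $A$, at most $L\Delta$ meet $B$, and at most $L^2$ meet both. Using $p\le\Delta/t^{19}$ and $\Delta\le K$, we obtain
$$\sum_e\gamma(e)\le\frac{L\Delta}{\eta}+\frac{L\Delta}{\beta}+\frac{L^2}{\eta\beta}=24t^9K\Delta+6t^{11}p\Delta+144t^{20}Kp\le25t^9K\Delta.$$
By (4), $q\sum_e\gamma(e)\le150/t\le1/100$.

Consider a second matching $F'$ in the support of $\nu^*$. If $\mathcal E_F$ and $\mathcal E_{F'}$ prescribe different labels to some vertex, they are disjoint. Otherwise, each vertex to which both prescribe a label contributes $1/\eta'$ or $1/\beta'$ to the ratio below, according to whether it lies in $A$ or in $B$. Each edge of $\pi(F')$ has one endpoint with a prescribed hub label and one with a prescribed pool label. Therefore
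$$\frac{\Pr[\mathcal E_F\cap\mathcal E_{F'}]}{\Pr[\mathcal E_F]\Pr[\mathcal E_{F'}]}\le\prod_{e\in F'\setminus C}(1+\gamma(e)).$$
Expand the product and use $\nu^*\le2\nu$ and Lemma 4. The average of the right-hand side over $F'\sim\nu^*$ is at most
$$1+2\sum_{\emptyset\ne J\subseteq E\setminus C}\ \prod_{e\in J}q\gamma(e)\ \le\ 1+2(\exp(1/100)-1)\ <\ 1+\frac1{32}.$$
Thus $\operatorname{Var}N\le1/32$, and Chebyshev's inequality proves the claim.

**Claim 3: $\Pr[N'\ge1/2]\le1/4$.** Fix $F$ and $j\le\ell$, and let $b=(i,r,j)$. The pool $V_b$ has the same distribution given $\mathcal E_F$ as it has given the event $V_b\cap V(\pi(F))=\{v_j\}$. The latter event has probability $\beta'(1-\beta')^{2\ell-1}\ge\beta/2$. Since $Z_b$ depends only on $V_b$,
$$\Pr[v_j\in Z_b\mid\mathcal E_F]\le\frac2\beta\Pr[v_j\in Z_b].$$
By (7), a given vertex plays the role of $v_j$ with $\nu^*$-probability at most $4L/(K\Delta)$. Also, $\sum_v\Pr[v\in Z_b]\le4KR$ by Lemma 4. Summing over $j\le L$ gives
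$$\mathbb EN'\le L\cdot\frac{4L}{K\Delta}\cdot\frac2\beta\cdot4KR=\frac{3456\,t^{17}p}{\Delta}\le\frac{3456}{t^2}\le\frac18.$$
Markov's inequality proves the claim.

By Claims 2 and 3, round $r$ succeeds with conditional probability at least $1/2$ whenever $\omega(D_{r-1})\le1/4$. The probability that $\omega(D_R)\le1/4$ and all rounds fail is therefore at most $2^{-R}$. Together with Claim 1, this proves the lemma. $\square$

### 3.5. Descending the Tree

*Proof of Theorem 1.* There are at most $2^t$ teams and at most $2^t$ leaves, and each leaf has at most $(m+1)^{wt}\le2^{2t^4}$ histories. As $R=3t^4$, the conclusion of Lemma 5 holds for all of them simultaneously with probability at least $3/4$. By Markov's inequality, with probability at least $3/4$ there are at most $k/2$ hubs and at most $n/2$ labeled vertices. Fix a labeling with all these properties.

We have $\kappa_b\le2\rho|V_b|$, so $\sum_b\kappa_b\le k/2$. Since $k\le n/\Delta\le n/2$, we can add unlabeled vertices to $H$ to obtain a set $H^+$ of size $k-\sum_b\kappa_b$.

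We walk down the certificate, keeping one history for each team. Let $C_i$ and $X_i$ be the edge set and the family of matchings of team $i$. A *joint state* consists of one state for each team, and it defines the integer point $y=(x,z)$ with
$$x=\mathbf 1_{H^+}+\sum_b\mathbf 1_{T_b},\qquad z=\sum_{i=1}^p\mathbf 1_{F_i}.$$
The pools and $H^+$ are pairwise disjoint, and $p\tau\ge U+1$. Hence every such point satisfies (1a), (1d) and (2). We maintain three properties:

- **(a)** Every state of team $i$ backs $C_i$.
- **(b)** Every joint state satisfies all light inequalities on the path.
- **(c)** A joint state satisfies a heavy inequality on the path whenever each team backs its own pattern for that inequality.

They hold at the root. Since the families only shrink, at each step we need only check the new inequality and the new edges of $C_i$.

Consider an internal node with light inequality $\alpha^Ty\le\alpha_0$. Suppose first that there is a joint state with all $F_i\in X_i^\circ$ and all $T_b\in Y_b^\circ$, in which each team $i$ backs $\sigma(F_i)$, and whose point satisfies $\alpha^Ty\le\alpha_0$. We then take the light step and append $\sigma(F_i)$ to the history of team $i$.

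For a pool $b$ of team $i$, the set $V(\sigma(F_i))\cap V_b$ has at most $w$ vertices and lies in $T_b$, because $\sigma(F_i)$ is backed. So all the new families are defined, and (a) holds by part 1 of Lemma 3. The value $\alpha^Ty$ is a constant plus $\sum_if(F_i)+\sum_bg(T_b)$. By Lemmas 2 and 3, no term of this sum is larger in a new joint state than in the chosen one. This gives (b).

If there is no such joint state, we take the heavy step. Then (c) holds for the new inequality $\alpha^Ty\ge\alpha_0+1$, because $\alpha^Ty$ is an integer.

The walk ends at a leaf. By Lemma 5 and (a), each team has a state that backs its patterns for the at most three contradictory inequalities of that leaf. Let $y$ be the resulting point. By (b) and (c), it satisfies each of these inequalities that was added on the path.

It remains to consider one of these inequalities that has the form (1b) or (1c), on an edge $e$. It holds if $z_e=0$. Otherwise, every team with $e\in F_i$ backs $e$. The edge then has exactly one endpoint that is not a hub, and this endpoint lies in exactly one pool. Hence exactly one team has $e\in F_i$. So $z_e=1$, and $x_v=1$ at both endpoints.

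Thus $y$ satisfies all the contradictory inequalities, which is impossible. This proves (3). $\square$

**Remark 1.** Theorem 1 still holds if (1) is enlarged by up to $S$ arbitrary integral inequalities valid for $P(G,k)$, each involving at most $n\Delta/k$ edge variables. At the root, discard the matchings that have more than $w$ edges in the support of any one of them. By (4) and (6), these have measure at most $2^{t-w}\le2^{-t}$, so Lemma 4 is unaffected. Let the pattern of such an inequality be the intersection of $F$ with its support. If all teams back their patterns, then setting $z$ to zero outside the support gives a point of $P(G,k)$, so the inequality holds.

## 4. The Branch and Cut Algorithm

We first check that Definition 1 covers the algorithm of [7]. Its generalized neighborhood, matching, forest, tree and disjoint matching inequalities are, respectively,
$$x(A)+\sum_{uv\in E,\ v\notin A}z_{uv}\le|A|+(k-|A|-1)x_u, \tag{8}$$
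$$x(A)+z(B)\le(|A|+k-1)/2, \tag{9}$$
$$1+z(E_T)\le x(A), \tag{10}$$
$$x(A)+z(E_T)\le|A|+\sum_{v\in V_T}(d_T(v)-1)x_v, \tag{11}$$
$$z(B)+z(E_T)\le|B|+\sum_{v\in V_T}(d_T(v)-1)x_v. \tag{12}$$
Here $A\subseteq V$, $B$ is a matching, and $T=(V_T,E_T)$ is a subgraph with degrees $d_T$. The conditions that we need are:

- in (8), $u$ is a fixed vertex outside $A$;
- in (9), $B$ avoids $A$ and $|A|+k$ is odd;
- in (10), $|A|=n-k+1$ and $T$ is a forest with vertex set $A$;
- in (11), $T$ is a tree on $k-|A|+1$ vertices outside $A$;
- in (12), $T$ is a tree on $k-2|B|+1$ vertices outside $V(B)$.

**Theorem 2.** *Each of the inequalities (8)–(12) is a split cut for $P_{LP}(G,k)$.*

*Proof.* The left-hand side of (8) is at most $|A|$ when $x_u=0$, and at most $k-1$ when $x_u=1$. The other four inequalities are integral, so it suffices to show that no point of $P_{LP}(G,k)$ violates them by 1 or more.

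For (9), we have $x(A)+z(B)\le x(A)+(k-x(A))/2\le(|A|+k)/2$.

For (10), we have $x(A)\ge1$, so $x_r>0$ for some $r\in A$. Root every component of $T$, using $r$ as one of the roots. Bounding each edge variable by the variable of its child endpoint gives $z(E_T)\le x(A)-x_r<x(A)$.

For (11) and (12), root $T$ at any vertex $r$ and bound each edge variable by the variable of its parent endpoint. This gives $z(E_T)\le x_r+\sum_{v\in V_T}(d_T(v)-1)x_v$. A violation by 1 or more would therefore force $x=1$ on all of $V_T$, and also on $A$ or on $V(B)$, respectively. These are $k+1$ vertices, contrary to (1a). $\square$

### 4.1. Random Graphs

An event holds *with high probability* if its probability tends to 1 as $n\to\infty$.

**Theorem 3.** *There is an absolute constant $c'>0$ with the following property. Let $d=d(n)\ge\log^2n$ and let $2\le k=k(n)\le n/d$. With high probability, $G=G(n,d/n)$ satisfies $\mathrm{opt}(G,k)\le k(3+2\log n)$, and every certificate of size $S$ for a bound $U$ satisfies*
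$$U\ \ge\ c'\,\frac{k\min\{d,\sqrt k\}}{\log^{31}(nS)}.$$

*Proof.* Apply (5) and take a union bound over the at most $n^s$ vertex sets of each size $s$. For any value of $d$, with high probability,
$$\text{every set of $s$ vertices spans at most } s\left(\frac{3ds}{n}+2\log n\right)\text{ edges, for all } s. \tag{13}$$
Taking $s=k$ gives the bound on the optimum.

Let $d'=\min\{d,\sqrt k\}/2$. If $2d'<\log^2n$, the second assertion follows from $U\ge\lfloor k/2\rfloor$, since $G$ has at least $k$ edges with high probability.

Otherwise, keep each edge of $G$ with probability $d'/d$. The resulting subgraph $G'$ is distributed as $G(n,d'/n)$. With high probability it has at least $nd'/4$ edges, has maximum degree $\Delta\le2d'$, and satisfies (13) with $d'$ in place of $d$. In particular $\Delta<k\le n/\Delta$.

For $s\le n\Delta/k$ we have $3d's/n\le3d'\Delta/k\le3/2$. So $G'$ satisfies the hypotheses of Theorem 1 with $a=3\log n$. A certificate for $G$ restricts to one for $G'$, and hence
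$$U\ge\frac{c\,kd'}{12\log n\,\log^{30}(nS)}.\qquad\square$$

**Corollary 1.** *Fix $0<\varepsilon<1/3$, and let $d=n^{1/3}$ and $k=\lfloor n^{2/3}\rfloor$. With high probability, every certificate on $G=G(n,d/n)$ for a bound $U\le n^{1/3-\varepsilon}\,\mathrm{opt}(G,k)$ has size $2^{\Omega(n^{\varepsilon/32})}$.*

*Proof.* The two assertions of Theorem 3 give $\log^{32}(nS)=\Omega(n^{\varepsilon})$. $\square$

### 4.2. Comparison with Other Bounds

The graphs of Theorem 3 have maximum degree $(1+o(1))d$ with high probability, so a single node certifies the bound $(1+o(1))kd/2$. For $k\ge d^2$, the theorem is therefore tight up to the factor $\log^{31}(nS)$. Among the cases that it excludes are all runs of quasi-polynomial size that would improve the root bound by a factor $n^{\varepsilon}$.

A single eigenvalue computation does make such an improvement. Let $M$ be the adjacency matrix and $\mathbf J$ the all-ones matrix. Evaluating the quadratic form on the incidence vector of a $k$-set gives
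$$2\,\mathrm{opt}(G,k)\le\frac{dk^2}{n}+k\left\|M-\frac dn\mathbf J\right\|.$$
For $d\ge\log n$, this spectral norm is $O(\sqrt d)$ with high probability [23]. On the graphs of Corollary 1, the resulting bound is within a factor $O(n^{1/6})$ of the optimum. Branch and cut on *MIP1* needs $2^{n^{\Omega(1)}}$ nodes and split cuts to match it.

## 5. Concluding Remarks

For $G(n,d/n)$ with $d\ge\log^2n$ and $d^2\le k\le n/d$, we have determined the best bound that branch and cut can prove from *MIP1* with $S$ nodes and split cuts, up to a power of $\log(nS)$. It is the bound already available at the root. We have not optimized the constants or the exponents of the logarithms. The result is asymptotic, and it does not conflict with the gains that [7] reports on small instances.

The range $\sqrt k<d\le n/k$ is not settled. Summing (8) with $A=\emptyset$ over all vertices gives $z(E)\le k(k-1)/2$. Up to logarithmic factors, the best bound with a polynomial-size certificate thus lies between $k^{3/2}$ and $k\min\{d,k\}$. We expect the larger value to be correct, which would raise the exponent $1/3$ in Corollary 1 to $1/2$ for $d=k=\sqrt n$.

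Our proof concerns the variables and constraints of *MIP1*. It would be interesting to extend it to formulations that add the inequalities $z_{uv}\ge x_u+x_v-1$, and to methods that use semidefinite bounds at the nodes.

## Appendix A. Additional Proofs

We justify the comment on interpolation made in the introduction.

**Theorem 4.** *Let $U\ge2\,\mathrm{opt}(G,k)$, and divide the variables between two parties in any way. For every integer point, the parties can find a violated constraint among (1) and (2) by exchanging $O(\log^2n)$ bits deterministically.*

*Proof.* Each party checks (1c) and (1d) on its own variables. They then exchange partial sums to check (1a) and (2). If all these hold, one party owns a set $F$ of more than $\mathrm{opt}(G,k)$ edges with $z_e=1$. Hence $|V(F)|>k=x(V)$.

Starting from $W=V$, the parties repeatedly halve $W$ while keeping $|V(F)\cap W|>x(W)$. Each of the $O(\log n)$ steps costs $O(\log n)$ bits. They reach a vertex $v\in V(F)$ with $x_v=0$, and an edge of $F$ at $v$ violates (1b). $\square$

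This protocol has $2^{O(\log^2n)}$ nodes. An argument that uses only the hardness of the two-party search problem therefore cannot give the bound of Corollary 1.
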